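# A Short Proof of the Polynomial-Time Learnability in the Limit of Strictly Deterministic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yokomori (1995) proved that strictly deterministic automata (SDAs) are iteratively and consistently learnable in the limit from positive data in polynomial time. This paper gives a short, self-contained proof of that theorem with the same bounds. The learner adds each rejected example to its conjecture as a new edge and then repeats one operation: two edges whose labels begin alike are glued along their longest common prefix. An update takes time $O(\ell m)$, and at most $\min\{2\ell m,\ell n\}+1$ implicit errors of prediction occur, where $\ell$ is the length of the longest example, $m$ is the size of the alphabet and $n$ is the size of the target. One counting argument gives both the error bound and convergence, so that neither a normal form nor a characteristic sample is needed.

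**Keywords:** learning in the limit from positive data, iterative learning, strictly deterministic automata, folding

## 1. Introduction

By a theorem of Gold (1967), positive examples do not suffice to identify the regular languages in the limit. They do suffice for certain subclasses, such as the reversible languages of Angluin (1982) and the Szilard languages of linear grammars studied by Mäkinen (1990). To measure the efficiency of a learner in the limit, Pitt (1989) proposed bounding both the time spent on each example and the number of examples that the current conjecture gets wrong.

Tanida and Yokomori (1992) introduced SDAs, automata whose edges carry strings with pairwise different first letters, and learned them with polynomial update time. Yokomori (1995) obtained update time $O(\ell m)$ together with $O(\ell n)$ errors. His learner is iterative and consistent, and its conjectures never exceed the target language. Later work treats related and larger language classes (Sato & Sato, 1995; Uemura & Sato, 1999; Wakatsuki, Tomita, & Yamada, 2006) and transducers (Wakatsuki & Tomita, 2010). We know of no earlier proof of the SDA theorem, with these bounds, that is simpler than Yokomori's.

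His algorithm has four subprocedures, which maintain a set of labels and rebuild an automaton from it. The proof characterizes the labels by a closure operator and shows that each conjectured language is the least possible. It then obtains convergence by putting the target into a normal form and constructing a characteristic sample. The errors are counted in a separate case analysis.

In this article a single operation, the *fold*, replaces the four subprocedures, and a single observation replaces both the convergence proof and the case analysis: *a morphism between SDAs with equally many edges, and no useless states, is onto* (Lemma 2). It follows that at all but at most $m$ errors the new conjecture is a proper quotient of the old one. Counting the states of the conjecture, spelled out letter by letter, then finishes the proof.

Several ingredients are borrowed. Folding labeled graphs is due to Stallings (1983); our fold differs in that the two edges need not share an endpoint. Finiteness arguments by quotients of graphs are familiar for subgroups of free groups (Kapovich & Myasnikov, 2002). Learning by forced merges goes back to Angluin (1982) and, for one-letter labels, to Mäkinen (1990). Splitting labels at a longest common prefix, and charging the time to the letters scanned, come from Yokomori's procedure UPDATE. Versions of the elementary Lemma 1 occur in Yokomori (1995) and in Ciobanu and Logan (2020, proof of Lemma 2.5). No result of these papers is assumed below.

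## 2. Definitions

### 2.1. Basic Definitions and Notations

Let $\Sigma$ be an alphabet of $m$ letters. We write $\lambda$ for the empty string, $|w|$ for the length of $w$, and $\mathrm{lcp}(y,z)$ for the longest common prefix of $y$ and $z$.

A *word graph* $G$ has finitely many *states*, of which one is initial and some are final, and finitely many *edges* $(p,u,q)$, where $p,q$ are states and the *label* $u$ is in $\Sigma^+$. Loops and parallel edges are allowed.

We regard the edge $(p,u,q)$ as a chain of $|u|$ *steps*, each reading one letter, which passes through $|u|-1$ *inner points* of its own. A *point* is a state or an inner point, and a *walk* is a sequence of consecutive steps. Inner points are not final. The points and steps thus form an ordinary nondeterministic automaton, whose language is denoted by $L(G)$. A state is *useless* if no accepting walk visits it.

A *morphism* from $G$ to $H$ maps points to points and steps to steps so that

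1. the letter, start and end of each step are preserved, and
2. states go to states, final states to final states, and the initial state to the initial state.

It is *onto* if it is surjective on both points and steps. We write $G\to H$ if a morphism exists. Morphisms compose, and they carry accepting walks to accepting walks. Hence $G\to H$ implies $L(G)\subseteq L(H)$.

### 2.2. Polynomial-time Learning in the Limit from Positive Data

A *positive presentation* of a target acceptor $M$ is an infinite sequence $w_1,w_2,\ldots$ whose set of terms is $L(M)$. A learner starts with a conjecture $M_0$ and outputs $M_i$ after reading $w_i$. It *learns $M$ in the limit* if, on every positive presentation, its conjectures are eventually one fixed acceptor for $L(M)$.

An *implicit error of prediction*, or simply an *error*, occurs at stage $i$ if $w_i\notin L(M_{i-1})$. The learner is *iterative* if it computes $M_i$ from $M_{i-1}$ and $w_i$ alone. It is *consistent* if $M_i$ always accepts $w_1,\ldots,w_i$.

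Let $n$ be the size of $M$, and at stage $i$ put $\ell=\max\{1,|w_1|,\ldots,|w_i|\}$.

**Definition 1** (Yokomori, 1995). A class of acceptors over $\Sigma$ is *polynomial-time learnable in the limit from positive data in the strict sense* if one learner, with conjectures in the class, learns each member $M$ in the limit and satisfies the following at every stage $i$. The update time is polynomial in $n$ and $|w_1|+\cdots+|w_i|$, the number of errors so far is polynomial in $n$ and $\ell$, and $L(M_i)\subseteq L(M)$.

We use the usual unit-cost model, in which a register holds a letter, a state name or a position. The constants in our bounds do not depend on $\Sigma$.

### 2.3. Strictly Deterministic Automata

**Definition 2.** A word graph is a *strictly deterministic automaton* (SDA) if the labels of distinct edges begin with distinct letters. Its *size* is the sum of $|u|+1$ over its labels $u$.

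This is Definition 5 of Yokomori (1995), with its two conditions stated as one. The edge whose label begins with $a$, if there is one, is called the *$a$-edge*. An SDA of size $n$ with $k$ edges satisfies $k\le m$ and $2k\le n$.

### 2.4. Two Properties of SDAs

**LEMMA 1.** *Suppose that two walks in an SDA, each leading from a state to a state, read $xu$ and $xv$, where $x=\mathrm{lcp}(xu,xv)\ne\lambda$. Then their first $|x|$ steps coincide and end at a state.*

**Proof:** Among all the steps that leave states, at most one reads a given letter. Only one step leaves each inner point. So the first steps of the two walks coincide, and by induction so do the first $|x|$. If these ended at an inner point, both walks would continue with the same letter, contrary to the maximality of $x$. ∎

**LEMMA 2.** *Let $h$ be a morphism from an SDA $A$ to an SDA $B$. Then $B$ has at least as many edges as $A$. If the numbers are equal and $B$ has no useless states, then $h$ is onto.*

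**Proof:** The image of the $a$-edge of $A$ is a walk that leaves a state by the letter $a$ and ends at a state. Hence $B$ has an $a$-edge, and this walk traverses all of it. This proves the first assertion. If the numbers are equal, every edge of $B$ is traversed in this way. Every point of $B$ lies on an edge or is the initial state, so $h$ is onto. ∎

## 3. Learning Strictly Deterministic Automata

### 3.1. The Learning Algorithm LF

**(1) Adding an example.** For $w\ne\lambda$, the word graph $G+w$ is $G$ with a new edge, labeled $w$, from the initial state to a new final state. The graph $G+\lambda$ is $G$ with its initial state made final. In both cases $G\to G+w$ and $w\in L(G+w)$.

**(2) Folding.** Let $(p,xu,q)$ and $(p',xv,q')$ be distinct edges with $x=\mathrm{lcp}(xu,xv)\neq\lambda$. To *fold* them, identify their $j$-th steps, together with the corresponding endpoints, for $j=1,\ldots,|x|$. Then declare the point $r$ reached by these steps to be a state. A merged point is a state, initial or final if one of its constituents was.

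In terms of edges, $p$ is merged with $p'$, and the two edges are replaced by

$$(p,x,r),\qquad (r,u,q),\qquad (r,v,q'),$$

where an edge with an empty label is omitted and its two ends are merged. The result is a word graph with $|x|$ fewer steps.

```
Procedure FOLD(G):
    while two distinct edges of G have labels with the same first letter
        fold them;
    return G

Learning algorithm LF:
    let M_0 have one state (initial, not final) and no edges;
    for i = 1, 2, ...
        read w_i;
        if M_{i-1} accepts w_i then M_i := M_{i-1}
        else M_i := FOLD(M_{i-1} + w_i);
        output M_i
```

**Example 1.** Take the target $(abc)^*(abb+db)$ of Yokomori's Example 1, with $w_1=abcdb$ and $w_2=abcabb$. The graph $M_1+w_2$ has the edges $(p_0,abcdb,f)$ and $(p_0,abcabb,f')$, where $f$ and $f'$ are final. Folding along $abc$ gives

$$(p_0,abc,r),\quad (r,db,f),\quad (r,abb,f').$$

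Folding the first and third edges along $ab$ merges $r$ with $p_0$ and gives

$$(p_0,ab,s),\quad (s,c,p_0),\quad (s,b,f'),\quad (p_0,db,f).$$

This SDA accepts the target. □

### 3.2. Correctness of LF

**LEMMA 3.** *FOLD$(G)$ returns an SDA $H$, and there is an onto morphism from $G$ to $H$. If $M$ is an SDA with $G\to M$, then $H\to M$.*

**Proof:** Each fold lowers the number of steps, so FOLD halts, and its halting condition is Definition 2. It remains to check the other assertions for a single fold.

The quotient map of a fold is an onto morphism. Let $h$ be a morphism from $G$ to $M$, and apply Lemma 1 to the images of the two folded edges. It shows that $h$ takes equal values on the steps and points being identified, and that the value at $r$ is a state. So $h$ induces a morphism from the folded graph to $M$. ∎

From now on, fix a target SDA $M$ with $k$ edges and a positive presentation of it.

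**LEMMA 4.** *For each $i\ge1$, the conjecture $M_i$ is an SDA without useless states, it accepts $w_i$, and $M_{i-1}\to M_i\to M$. Consequently,*

$$\{w_1,\ldots,w_i\}\subseteq L(M_i)\subseteq L(M).$$

**Proof:** Clearly $M_0\to M$, and stage 1 is an error. We use induction on $i$, where only errors need attention.

A morphism from $M_{i-1}$ to $M$ extends to $G=M_{i-1}+w_i$ by sending the new edge along the accepting walk of $w_i$ in $M$. (If $w_i=\lambda$, the initial state of $M$ is final and the same map serves.) Lemma 3 now gives

$$M_{i-1}\to G\to M_i\to M.$$

The graph $G$ accepts $w_i$, and each of its points lies on an accepting walk, by induction or, for $i=1$, by inspection. Both properties pass to $M_i$ along the onto morphism. ∎

Convergence will follow from the count of errors below.

### 3.3. Time Analysis of LF

**[1] Time for Updating Conjectures**

**LEMMA 5.** *Each stage of LF can be carried out in time $O(\ell m)$.*

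**Proof:** Every label is a substring of an example, and $M_{i-1}$ has at most $m$ edges. Hence $G=M_{i-1}+w_i$ has at most $(m+1)\ell$ steps and $m+2$ states. Put the edges of $M_{i-1}$ in a table indexed by first letter. With this table, one scan of $w_i$ decides whether it is accepted.

To run FOLD, represent each label by two pointers into the input, and put the new edge, if any, on a stack. Repeatedly pop an edge. If its slot in the table is free, store it there. Otherwise fold it with the occupant, store $(p,x,r)$ in the slot, and push the at most two remaining edges. When the stack is empty, the graph is an SDA.

These operations depend only on labels. We may therefore postpone all merging of states and just record the at most three pairs that each fold merges. A fold then costs $O(|x|)$ and removes $|x|$ steps, so the loop takes time $O(\ell m)$ in all.

Finally, find the connected components of the $O(\ell m)$ recorded pairs by a linear-time graph search, make each component one state, and write out $M_i$. ∎

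**[2] The Number of Implicit Prediction Errors**

**LEMMA 6.** *Up to any stage, LF has made at most $2\ell k+1$ errors. In the whole run it makes only finitely many.*

**Proof:** Give each final point of a word graph $G$ weight 1 and every other point weight 2, and let $W(G)$ be the total weight. Then

> (∗) if there is an onto morphism from $G$ to $H$, then $W(H)\le W(G)$, and equality implies $L(H)=L(G)$.

Indeed, each point of $H$ has a preimage, and weighs no more than any of its preimages. In case of equality, each point has exactly one preimage, of the same weight. Since every step has a preimage too, each accepting walk of $H$ then lifts to an accepting walk of $G$.

By Lemmas 2 and 4, the number of edges of $M_i$ never decreases and never exceeds $k$. Call an error *growing* if this number increases. There are at most $k$ growing errors, and at each of them Lemma 3 and (∗) give

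$$W(M_i)\le W(M_{i-1}+w_i)\le W(M_{i-1})+2\ell-1 .$$

At any other error, the morphism from $M_{i-1}$ to $M_i$ is onto by Lemma 2. The two languages differ at $w_i$, so (∗) gives

$$W(M_i)\le W(M_{i-1})-1 .$$

Now $W(M_0)=2$. After $g$ growing errors and $d$ other errors we therefore have

$$1\le W(M_i)\le 2+(2\ell-1)g-d,$$

and so $g+d\le 2\ell g+1\le 2\ell k+1$.

Once the growing errors are over, each error lowers the positive integer $W(M_i)$. Hence the total number of errors is finite, even if the lengths of the examples are unbounded. ∎

We can now prove the main theorem. It contains Theorem 16 of Yokomori (1995) and the four properties listed in the abstract of that paper.

**THEOREM 7.** *The algorithm LF learns every SDA $M$ in the limit from positive data. Moreover:*

1. *each update takes time $O(\ell m)$;*
2. *the number of errors up to any stage is at most $\min\{2\ell m,\ell n\}+1$;*
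3. *LF is iterative;*
4. *LF is consistent;*
5. *every conjecture is an SDA that accepts a subset of $L(M)$.*

*In particular, SDAs are polynomial-time learnable in the strict sense of Definition 1.*

**Proof:** Item 1 is Lemma 5. Item 2 is Lemma 6 with $k\le m$ and $2k\le n$. Item 3 holds by construction, and items 4 and 5 follow from Lemma 4.

By Lemma 6 there is a last error, after which the conjecture is a fixed SDA $M'$. By consistency $M'$ accepts every term of the presentation, so $L(M)\subseteq L(M')$. Item 5 gives the reverse inclusion. ∎

### 3.4. Incremental Feature of LF

The proof of the main theorem is complete. Yokomori (1995, Theorem 18) adds that polynomial-time, iterative and consistent learning is possible with $O(m)$ working storage besides the conjecture and the example. We recover this supplement by computing the labels first, as his algorithm does. Like his Theorem 18, the statement asserts polynomial time rather than the bound $O(\ell m)$.

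**THEOREM 8.** *FOLD can be replaced in LF by a polynomial-time procedure that uses $O(m)$ registers besides its input and output. The resulting learner still learns every SDA in the limit and satisfies items 2–5 of Theorem 7.*

**Proof:** Let $G=M_{i-1}+w_i$, and let $T$ be the label set of an SDA $M$ with $G\to M$. All labels of $G$ lie in $T^*$. Applying Lemma 1 to the one-state SDA with a loop for each string of $T$, we see that

> (∗∗) if $xu,xv\in T^*$ and $x=\mathrm{lcp}(xu,xv)$, then $x,u,v\in T^*$.

Keep a set $U$ of nonempty strings with distinct first letters, each stored as two pointers into $G$. Initially $U$ is empty. While some label of $G$ is outside $U^*$, let $y$ be the part of that label after its longest prefix in $U^*$. If some $z\in U$ has the same first letter as $y$, replace $z$ by $\mathrm{lcp}(y,z)$, which is shorter since $z$ is not a prefix of $y$. Otherwise add $y$ to $U$.

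There are at most $\ell m$ rounds, each a scan of the labels. By (∗∗), each $y$ lies in $T^*$, and $U\subseteq T^*$ throughout.

Now cut the edges of $G$ into pieces labeled by strings of $U$, and make the cut points states. The morphism to $M$ remains a morphism, because a walk of $M$ that starts at a state and reads a string of $T^*$ ends at a state.

Pieces with the same first letter have equal labels, so folding them just identifies them. Generate the pieces one at a time. Store the first piece with each label, and fold each later one into it at once. Only $O(m)$ edges and states are ever held.

The output has the properties stated in Lemma 3, and its labels are substrings of examples. The proofs of Lemmas 4 and 6 therefore apply unchanged, and convergence follows as in Theorem 7. ∎

## 4. Conclusions

We have proved Yokomori's theorem, with its time and error bounds, from two properties of SDAs. Lemma 1 shows that the target forces every fold, which keeps each conjecture inside the target language. Lemma 2 shows that a changed conjecture with no additional edge is a quotient of its predecessor, which bounds the errors and gives convergence.

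The minimality of the conjectures, on which the original proof relies, is here a by-product. The proof of Lemma 4 applies to any SDA that accepts $w_1,\ldots,w_i$, so $L(M_i)$ is the least SDA language containing these strings. It would be interesting to know whether the same count of points also shortens the proofs for the larger classes mentioned in the introduction.
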